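# Separating the Two Errors of the Bethe Approximation: A Constant for the Entropy, an Integrality Gap for the Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bethe approximation replaces the true entropy by a pairwise expression, and the marginal polytope by a relaxation. We determine, up to universal constants, how much damage each step can do. Error is measured by the factor by which the couplings must be rescaled to absorb it. For every pairwise model, on any graph and any alphabets, we show that underestimation is limited to a factor of 2, even over the marginal polytope. For binary models with arbitrary fields, overestimation over the marginal polytope is also limited to a universal factor, provided the couplings may be reversed in sign. This proviso is necessary in general, but not for attractive models, nor in expectation for sign-symmetric random couplings. Over any relaxation, the worst-case factor equals a purely polyhedral integrality gap, up to constants. It is $\Theta(\sqrt d)$ on every graph of degeneracy $d$ for both the local and the cycle polytope, and $O(1)$ under semidefinite constraints when fields are bounded. We also show that with $n$ variables of $k$ states, the Bethe partition function is never too small by more than $k^{8n/21}$, while triangles approach $k^{n/3}$.

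## 1 INTRODUCTION

Computing the partition function $Z$ of a graphical model is intractable in general, and the Bethe approximation is among the most widely used substitutes. Its stationary points are the fixed points of loopy belief propagation (Yedidia et al., 2005). It departs from the exact variational principle in two places. The entropy is replaced by the Bethe entropy, and the marginal polytope is enlarged to the local polytope.

Weller et al. (2014) separated these effects by optimizing the Bethe objective over the local, cycle and marginal polytopes. On ten-variable models with couplings of both signs, they found that tightening the polytope greatly reduced the error, and that cycle constraints did almost as well as the marginal polytope. The Bethe estimate of $Z$ was consistently better than the tree-reweighted (TRW) estimate of Wainwright et al. (2005). They also gave an attractive model on which tightening makes the estimate worse. These findings suggest that the Bethe entropy is fundamentally sound, and that the polytope is responsible for the large failures. Here we make that statement precise and prove it.

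Most guarantees for the Bethe approximation require special structure. Examples are attractive couplings (Ruozzi, 2012), locally tree-like ferromagnets (Dembo and Montanari, 2010) and permanents (Anari and Rezaei, 2019; Dong and Jain, 2026). For general pairwise models, Weller and Jebara (2014) bound the underestimate through a feedback vertex set, which is nearly the trivial bound on dense graphs. Worst-case ratios are known for other methods. Cosson and Shah (2021) treat a variant of TRW, with a ratio that grows with the density of the graph. Li and Risteski (2016) use semidefinite rounding to approximate $\log Z$ multiplicatively. Their relaxation replaces the entropy by a constant, so it does not resolve contributions of the couplings that are small compared with $n$. We shall subtract the non-interacting part of $\log Z$ and bound what remains, at every coupling strength.

We answer the following questions.

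- *How wrong can the Bethe entropy be by itself?* It underestimates by at most a factor of 2 in coupling strength. For binary models it overestimates by at most a universal factor, up to an overall sign. Neither mean field nor TRW has such a two-sided guarantee.
- *What determines the error over a given relaxation?* An integrality gap, whose definition involves no entropy.
- *Can cycle constraints stand in for the marginal polytope?* Not in the worst case. On every graph they improve on the local polytope by at most a constant factor. For bounded fields, semidefinite constraints can.

Definitions and the main theorem are in §2. Underestimation is treated in §3 and overestimation in §4. In §5 we evaluate particular relaxations, and in §6 we show that the hypotheses are needed. We conclude in §7. Further related work is cited where it is used, and three technical lemmas are proved in the Appendix.

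## 2 NOTATION AND PRELIMINARIES

Let $(\mathcal V,\mathcal E)$ be a simple graph on $\mathcal V=\{1,\dots,n\}$ with at least one edge, and let $\mathsf N(j)$ be the neighbors of $j$. Each variable $X_i$ takes finitely many values. A function is *pairwise* if it has the form $\sum_i h_i(x_i)+\sum_{(i,j)\in\mathcal E}h_{ij}(x_i,x_j)$, and *additive* if it has no edge terms. We write $S$ for Shannon entropy, $I(\cdot\,;\cdot)$ for mutual information and $\mathrm{KL}$ for relative entropy. Logarithms are natural.

### 2.1 FREE ENERGY

A *model* is a distribution $p(x)\propto\pi(x)e^{H(x)}$, where $\pi=\prod_i\pi_i$ is a strictly positive product distribution and $H$ is pairwise with $\mathbb E_\pi H=0$. Every positive pairwise Markov random field has this form: put the singleton potentials (fields) into $\pi$, and let $H$ be the sum of the edge potentials minus its mean. By the Gibbs variational principle,

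$$A(H):=\log\mathbb E_\pi e^{H}=\max_\nu\,\{\mathbb E_\nu H-\mathrm{KL}(\nu\|\pi)\},\tag{1}$$

where $\nu$ ranges over joint distributions. Thus $A(H)$ is $\log Z$ with its terms of order zero and one in the couplings removed. The function $t\mapsto A(tH)$ is nonnegative, and nondecreasing for $t\ge0$. We set

$$A^*(H)=\max\{A(H),A(-H)\}.$$

### 2.2 BETHE APPROXIMATION OVER A RELAXATION

The *local polytope* $\mathbb L$ consists of the collections $\mu=(\mu_i,\mu_{ij})$ of singleton and edge distributions in which $\mu_{ij}$ has marginals $\mu_i$ and $\mu_j$. The *marginal polytope* $\mathbb M$ consists of those arising from a joint distribution. A *relaxation* is any compact set $\mathbb P$ with $\mathbb M\subseteq\mathbb P\subseteq\mathbb L$.

For pairwise $G$, let $\langle G,\mu\rangle$ be its expectation computed term by term. Let $I_{ij}$ be the mutual information of $\mu_{ij}$, and put

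$$D(\mu)=\sum_i\mathrm{KL}(\mu_i\|\pi_i),\qquad I(\mu)=\sum_{(i,j)\in\mathcal E}I_{ij}.$$

The Bethe approximation to $A(H)$ over $\mathbb P$ is

$$B_{\mathbb P}(H)=\max_{\mu\in\mathbb P}\,\{\langle H,\mu\rangle-D(\mu)-I(\mu)\}.\tag{2}$$

The objective equals $\langle H+\log\pi,\mu\rangle+S_B(\mu)$, where $S_B(\mu)=\sum_iS(\mu_i)-I(\mu)$ is the Bethe entropy. Hence $A-B_{\mathbb P}=\log(Z/Z_{\mathbb P})$, where $Z_{\mathbb P}$ is the Bethe partition function over $\mathbb P$. The standard approximation is $B_{\mathbb L}$, while $B_{\mathbb M}$ carries the entropy error alone.

For binary variables $x_i\in\{0,1\}$, we write

$$\sigma_i=2x_i-1,\qquad q_i=\mu_i(1),\qquad c_{ij}=\mu_{ij}(1,1)-q_iq_j,\qquad \bar\mu=\prod_i\mu_i.$$

If $W_{ij}$ is the coefficient of $x_ix_j$ in a pairwise function $G$, then

$$\langle G,\mu\rangle=\mathbb E_{\bar\mu}G+\sum_{(i,j)\in\mathcal E}W_{ij}c_{ij}.\tag{3}$$

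### 2.3 DISTORTION AND INTEGRALITY GAP

Fix a graph with binary variables. The *distortion* $\kappa(\mathbb P)$ is the infimum of the numbers $t\ge1$ such that every model on the graph satisfies

$$A(H/t)\le B_{\mathbb P}(H)\le A^*(tH).\tag{4}$$

For pairwise $G$ and $\mu\in\mathbb L$, define

$$m(G,\mu)=\max\{\mathbb E_\nu|G|:\nu_i=\mu_i\ \forall i\}=\min\{\langle\lambda,\mu\rangle:\lambda\text{ additive},\ \lambda\ge|G|\}.\tag{5}$$

The second equality is linear programming duality. We always write a feasible $\lambda$ as $\lambda_0+\sum_i\lambda_i(x_i)$, with $\min\lambda_i=0$ and $\lambda_0\ge0$.

The *integrality gap* $\Gamma(\mathbb P)$ is the least number such that

$$|\langle G,\mu\rangle|\le\Gamma(\mathbb P)\,m(G,\mu)\qquad\text{for all pairwise }G\text{ and all }\mu\in\mathbb P.$$

It is the loss incurred in rounding a point of $\mathbb P$ while preserving its singleton marginals. Clearly $\Gamma(\mathbb P)\ge\Gamma(\mathbb M)=1$. Our main result is the following.

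**Theorem 1.** *Let $\mathbb P$ be any relaxation on any graph.*

*(a) Every model, on any alphabets, satisfies $B_{\mathbb P}(H)\ge2A(H/2)$.*

*(b) Every binary model satisfies $B_{\mathbb P}(H)\le\frac12A^*\big(152\,\Gamma(\mathbb P)\,H\big)$.*

*(c) For binary variables, $\Gamma(\mathbb P)/3\le\kappa(\mathbb P)\le152\,\Gamma(\mathbb P)$.*

In particular $\kappa(\mathbb M)\le152$, whatever the size, degrees, fields and frustration of the model. One cannot replace $A^*$ by $A$ in general (§6). One can do so for both families tested by Weller et al. (2014).

**Corollary 2.** *Consider binary models.*

*(i) If all $W_{ij}\ge0$, then $2A(H/2)\le B_{\mathbb M}(H)\le B_{\mathbb L}(H)\le A(H)$.*

*(ii) If the model is random, and $H$ and $-H$ have the same law given $\pi$, then*

$$2\,\mathbb E A(H/2)\le\mathbb E B_{\mathbb M}(H)\le\mathbb E A(152H).$$

*Proof.* The last inequality in (i) is the theorem of Ruozzi (2012). For the last in (ii), use $A^*(tH)\le A(tH)+A(-tH)$ in Theorem 1(b). The lower bounds are Theorem 1(a). ∎

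## 3 UNDERESTIMATION

Alphabets are arbitrary in this section. Since $B_{\mathbb P}\ge B_{\mathbb M}$, it suffices to work over $\mathbb M$.

### 3.1 A FACTOR OF TWO IN THE COUPLINGS

Substituting the true marginals into (2) does not work. If all variables of a complete graph are nearly equal, $I(\mu)$ counts the same information $\binom n2$ times. We use instead the maximizer of a modified free energy that rewards polarized singleton marginals. Optimality then limits the overcounting.

**Theorem 3.** *For every model and every $\rho\in[0,1]$,*

$$A(H)\le\max_{\mu\in\mathbb M}\,\{\langle H,\mu\rangle-(1-\rho)D(\mu)-\rho I(\mu)\}.$$

*Proof.* Let $\nu$ maximize the continuous function

$$\Psi(\nu)=\mathbb E_\nu H-\mathrm{KL}(\nu\|\pi)+\rho\sum_i\mathrm{KL}(\nu_i\|\pi_i)$$

over joint distributions. Let $X\sim\nu$, and let $\mu\in\mathbb M$ be its marginals. By (1), $\Psi(\nu)\ge A(H)$.

Let $U$ be any finitely valued variable defined jointly with $X$, and let $\nu^u$ be the law of $X$ given $U=u$. Averaging over $U$,

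$$\mathbb E\,\mathrm{KL}(\nu^U\|\pi)=\mathrm{KL}(\nu\|\pi)+I(U;X),$$

and the same identity holds for each coordinate. Since $\mathbb E\Psi(\nu^U)\le\Psi(\nu)$, we obtain

$$\rho\sum_iI(U;X_i)\le I(U;X).\tag{6}$$

Fix $j$ and write $X_{<j}=(X_1,\dots,X_{j-1})$. Draw $U$ from the conditional law of $X_j$ given $X_{<j}$, conditionally independently of $X$. Then $(X_{<j},U)$ has the same law as $(X_{<j},X_j)$. Hence $I(U;X_i)=I(X_j;X_i)$ for $i<j$, and $I(U;X)=I(U;X_{<j})=I(X_j;X_{<j})$. Dropping the terms $i\ge j$ in (6) gives

$$\rho\sum_{i<j}I(X_i;X_j)\le I(X_j;X_{<j}).$$

Now sum over $j$. By the chain rule, the right sides add up to $\sum_jS(X_j)-S(X)=\mathrm{KL}(\nu\|\pi)-D(\mu)$. Therefore $\mathrm{KL}(\nu\|\pi)\ge D(\mu)+\rho I(\mu)$, and

$$A(H)\le\Psi(\nu)\le\langle H,\mu\rangle-(1-\rho)D(\mu)-\rho I(\mu).\qquad∎$$

Applying this to $H/2$ with $\rho=\frac12$ proves Theorem 1(a).

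Remarks: (i) Inequality (6) is a form of entropic independence (Anari et al., 2022). Reading such inequalities off a concave envelope is a familiar device in information theory (Anantharam et al., 2013), as is the conditional copy (Zhang and Yeung, 1998). Austin (2020) and Eldan (2020) decompose measures into weakly correlated components for related purposes.

(ii) TRW also gives an upper bound with weights on the $I_{ij}$, but those weights sum to at most $n-1$. In Theorem 3 every edge has weight $\rho$, however dense the graph.

### 3.2 WITHOUT RESCALING THE COUPLINGS

We can also compare $Z$ and $Z_{\mathbb P}$ for the same model.

**Theorem 4.** *For every model and relaxation,*

$$\log\frac Z{Z_{\mathbb P}}\le\frac8{21}\sum_iS(p_i),$$

*where the $p_i$ are the true singleton marginals. With $k$ states per variable, $Z\le k^{8n/21}Z_{\mathbb P}$.*

*Proof.* Let $X\sim p$. Form a set $C$ of clamped variables by leaving each variable free independently with probability $u$. Put $g(u)=\mathbb E_C\,S(X\mid X_C)$. This is a polynomial with $g(0)=0$ and $g(1)=S(X)$. Differentiating with respect to the probability of each variable in turn gives

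$$g'(u)=\sum_i\mathbb E_C\,S(X_i\mid X_{C\setminus\{i\}}),\qquad g''(u)=2\sum_{i<j}\mathbb E_C\,I(X_i;X_j\mid X_{C\setminus\{i,j\}})\ge0.$$

In particular $g'(1)=\sum_iS(p_i)$.

The conditional laws of $X$ given $(C,X_C)$ define points of $\mathbb M$ whose average is the vector of true marginals. Clamped variables contribute no entropy or mutual information. So the average Bethe entropy of these points is at least

$$b(u)=ug'(u)-\tfrac12u^2g''(u).$$

The rest of the objective in (2) is linear in $\mu$. Hence $A-B_{\mathbb M}\le g(1)-\beta$, where $\beta=\max_ub(u)\ge b(0)=0$.

We bound $\beta$ from below by a weighted average of $b$. Let $u_0=14^{-1/3}$ and $f(u)=\frac23\big(u-\frac1{14u^2}\big)$. Then $f(u_0)=0$, $f(1)=\frac{13}{21}$, $f'>0$ and $f+\frac12uf'=u$. Moreover

$$\int_{u_0}^1\frac{f'(u)}u\,du=\frac29\log14+\frac{26}{63}=0.9991\ldots<1.$$

Integrating by parts twice, and using $g''\ge0$,

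$$\begin{aligned}\beta&\ge\int_{u_0}^1\Big(f'g'-\tfrac12uf'g''\Big)du=\tfrac{13}{21}g'(1)-\int_{u_0}^1ug''\,du\\&\ge\tfrac{13}{21}g'(1)-\int_0^1ug''\,du=g(1)-\tfrac8{21}g'(1).\qquad∎\end{aligned}$$

Remarks: Clamping a random set to reduce correlations goes back to Montanari (2008) and Raghavendra and Tan (2012). Jain et al. (2019) applied it to the mean field approximation. On a complete graph, the bound of Weller and Jebara (2014) is $k^{n-2}$. The exponent $8/21$ cannot be lowered below $1/3=7/21$ (§6).

## 4 OVERESTIMATION

We now prove parts (b) and (c) of Theorem 1. Fix a binary model and a point $\mu\in\mathbb P$, and name the states so that every $q_i\le\frac12$. Write $\Gamma=\Gamma(\mathbb P)$, $D=D(\mu)$ and $I=I(\mu)$. Fix $t>0$ and let $a=A^*(tH)$. By (1), every joint distribution $\nu$ satisfies

$$t\,|\mathbb E_\nu H|\le a+\mathrm{KL}(\nu\|\pi).\tag{7}$$

We shall bound $\langle H,\mu\rangle$ by expectations of $H$ under distributions whose true relative entropy is $O(D+I)$. To do so we split the variables into two classes. For a *heavy* variable, $I$ is already large enough to pay for clamping it. For a *light* variable, the prescribed covariances can be reproduced, up to a constant factor, by letting it respond to independent neighbors. A similar split into large and small rows appears in the moment estimates of Latała (1999) for quadratic forms in unbiased signs.

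### 4.1 HEAVY VARIABLES

Let $\psi(s)=\log s-1+1/s$, which is increasing for $s\ge1$. Let $\phi(y)=y\log y-y+1$, and let $\mathrm{kl}$ denote relative entropy between Bernoulli distributions.

**Lemma 5.** *Let $0<q\le\frac12$.*

*(i) The entropy of a Bernoulli$(q)$ variable is at most $32\,q\,\psi(q^{-1/2})$.*

*(ii) For $0\le y\le1/q$, we have $\mathrm{kl}(qy\|q)\le4q\,\phi(y)$.*

For $q_j>0$ and $i\in\mathsf N(j)$, let $\mu_{i|j}$ be the law of $X_i$ given $X_j=1$ under $\mu_{ij}$. Put $K_{ij}=\mathrm{KL}(\mu_{i|j}\|\mu_i)$ and $K_j=\sum_{i\in\mathsf N(j)}K_{ij}$. Then

$$\mu_{i|j}\le\mu_i/q_j,\qquad q_jK_{ij}\le I_{ij},\qquad q_j\big(\mu_{i|j}(1)-q_i\big)=c_{ij}.\tag{8}$$

Call $j$ *light* if $q_j>0$ and $K_j\le\frac12\psi(q_j^{-1/2})$. Let $T$ be the set of remaining, *heavy*, variables. For $j\in T$, Lemma 5(i) and (8) give $S(\mu_j)\le64\sum_{i\in\mathsf N(j)}I_{ij}$, and this is trivial if $q_j=0$. Hence

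$$\sum_{j\in T}S(\mu_j)\le128\,I.\tag{9}$$

Define the pairwise function $G(x)=\mathbb E_{\bar\mu}[H\mid X_T=x_T]$. Let $W_{ij}$ be the coefficients of $H$, and let $\mathcal E'$ be the set of edges with at least one light endpoint. By (3),

$$\langle H,\mu\rangle=\langle G,\mu\rangle+\sum_{(i,j)\in\mathcal E'}W_{ij}c_{ij}.\tag{10}$$

Apply (7) to the distribution that fixes $X_T=x_T$ and draws the other variables independently from their $\mu_j$. This gives, for every $x$,

$$t\,|G(x)|\le a+\sum_{j\in T}\log\frac1{\pi_j(x_j)}+\sum_{j\notin T}\mathrm{KL}(\mu_j\|\pi_j).\tag{11}$$

The right side is additive, and its expectation under $\mu$ is $a+D+\sum_{j\in T}S(\mu_j)$. By (5) and (9),

$$t\,\langle G,\mu\rangle\le\Gamma\,(a+D+128\,I).\tag{12}$$

This is the only step that uses more than local consistency of $\mu$.

### 4.2 LIGHT VARIABLES

Suppose the neighbors of a light variable $j$ are independent. We would reproduce every $c_{ij}$ by setting $X_j=1$ with probability $q_j\prod_i\mu_{i|j}(X_i)/\mu_i(X_i)$, but this expression can exceed 1. The next lemma stops the product before it does, and bounds the loss uniformly in the biases of the variables.

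**Lemma 6.** *Let $P=\prod_iP_i$ and $Q=\prod_iQ_i$ be distributions on finitely many binary variables, with $P$ strictly positive. Suppose $Q_i\le RP_i$ for all $i$, where $R>1$. Then there is a distribution $\tilde Q\le RP$ with $\mathrm{KL}(\tilde Q\|P)\le\sum_i\mathrm{KL}(Q_i\|P_i)$, whose singleton marginals are $P_i+\alpha_i(Q_i-P_i)$, where*

$$\alpha_i\ge1-\frac2{\psi(\sqrt R)}\sum_{l\ne i}\mathrm{KL}(Q_l\|P_l).$$

Keep only the edges of $\mathcal E'$ with $W_{ij}c_{ij}>0$. Direct each toward a light endpoint $j$, and write $i\to j$. Both endpoints of such an edge have positive mean, since $c_{ij}\ne0$.

Let $J$ be a uniformly random subset of $\mathcal V$. Call $i\to j$ *active* if $i\in J$ and $j\notin J$, which happens with probability $\frac14$. For each $j$ with an active incoming edge, apply Lemma 6 to the tails of those edges, with $P_i=\mu_i$, $Q_i=\mu_{i|j}$ and $R=1/q_j$. Let $\Lambda_j(x_J)\le1/q_j$ be the resulting density $\tilde Q/P$, and let $\alpha_{ij}$ be the resulting coefficients. For all other $j\notin J$, put $\Lambda_j=1$.

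Given that $i\to j$ is active, every other edge into $j$ is active with probability $\frac12$. Since $j$ is light,

$$\mathbb E_J[\alpha_{ij}\mid i\to j\text{ active}]\ge1-\frac{K_j}{\psi(q_j^{-1/2})}\ge\frac12.\tag{13}$$

For $s\in[0,1]$, define a joint distribution $\nu_s$, depending on $J$, as follows. Draw $X_J$ from $\prod_{i\in J}\mu_i$. Then, independently for each $j\notin J$, set $X_j=1$ with probability

$$q_j\big(1-s+s\Lambda_j(X_J)\big).$$

Each $\Lambda_j$ has mean 1, so $\nu_s$ has singleton marginals $\mu_i$. It follows that $\mathrm{KL}(\nu_s\|\pi)=D+\mathrm{KL}(\nu_s\|\bar\mu)$. By convexity of $\mathrm{kl}$, then Lemma 5(ii), then Lemma 6 and (8),

$$\mathrm{KL}(\nu_s\|\bar\mu)\le s\sum_{j\notin J}\mathbb E_{\bar\mu}\mathrm{kl}(q_j\Lambda_j\|q_j)\le4s\sum_{j\notin J}q_j\,\mathbb E_{\bar\mu}\phi(\Lambda_j)\le4s\sum_{i\to j\text{ active}}I_{ij}.$$

Put $e_J(s)=\mathbb E_{\nu_s}H$. Averaging (7) over $J$ gives

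$$t\,\mathbb E_J|e_J(s)|\le a+D+sI.\tag{14}$$

Next consider the covariances under $\nu_s$. An active edge has covariance $s\,\alpha_{ij}c_{ij}$, by (8). Any other edge that meets $J$ has covariance zero. An edge with both endpoints outside $J$ has an unwanted covariance, but it is proportional to $s^2$. So by (3), $e_J$ is a polynomial of degree at most two, and

$$\sum_{i\to j\text{ active}}\alpha_{ij}W_{ij}c_{ij}=e_J'(0)=4e_J(\tfrac12)-e_J(1)-3e_J(0).$$

By (13), the mean of the left side is at least $\frac18\sum_{i\to j}W_{ij}c_{ij}$. By (14), $t$ times the mean of the right side is at most $8(a+D)+3I$. The discarded edges have $W_{ij}c_{ij}\le0$, so

$$t\sum_{(i,j)\in\mathcal E'}W_{ij}c_{ij}\le64(a+D)+24\,I.\tag{15}$$

*Proof of Theorem 1(b).* Combining (10), (12) and (15),

$$t\,\langle H,\mu\rangle\le(64+\Gamma)(a+D)+(24+128\,\Gamma)\,I.$$

Take $t=152\,\Gamma$. Since $\Gamma\ge1$ and $a,D,I\ge0$, we get $\langle H,\mu\rangle-D-I\le a/2$. This holds for every $\mu\in\mathbb P$. ∎

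### 4.3 THE GAP IS UNAVOIDABLE

*Proof of Theorem 1(c).* The upper bound follows from (a) and (b). For the lower bound, suppose (4) holds for all models with some $t\ge1$. Fix any pairwise $G$ and any $\mu\in\mathbb P$. Let $\lambda$ be optimal in (5), and put $m=\langle\lambda,\mu\rangle\ge\lambda_0$. Consider the models

$$\pi_i(x_i)\propto e^{-bt\lambda_i(x_i)},\qquad H=b\,(G-\mathbb E_\pi G),$$

as $b\to\infty$. We have $|\mathbb E_\pi G|\le\mathbb E_\pi\lambda=\lambda_0+o(1)$ and $D(\mu)\le bt(m-\lambda_0)+n\log2$. Also $I(\mu)$ does not depend on $b$. Hence

$$B_{\mathbb P}(H)\ge b\,\big[\langle G,\mu\rangle-\lambda_0-t(m-\lambda_0)-o(1)\big].$$

On the other hand, $\pi(x)\le e^{-bt(\lambda(x)-\lambda_0)}$ and $|H(x)|\le b(\lambda(x)+\lambda_0+o(1))$. Therefore $A^*(tH)\le b\,[2t\lambda_0+o(1)]$.

Comparing the two bounds through (4) gives $\langle G,\mu\rangle\le tm+(t+1)\lambda_0\le3tm$. The same holds for $-G$, so $\Gamma(\mathbb P)\le3t$. ∎

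## 5 LOCAL, CYCLE AND SEMIDEFINITE RELAXATIONS

Theorem 1 reduces the comparison of relaxations to a polyhedral question. The *cycle polytope* $\mathbb C$ (see Sontag and Jaakkola, 2007) consists of the $\mu\in\mathbb L$ such that, for every cycle $C$ and every subset $F$ of its edges with $|F|$ odd,

$$\sum_{(i,j)\in F}\mu_{ij}(X_i=X_j)+\sum_{(i,j)\in C\setminus F}\mu_{ij}(X_i\ne X_j)\ge1.\tag{16}$$

The *semidefinite relaxation* $\mathbb S$ consists of the $\mu\in\mathbb L$ for which there are vectors $v_i$ of norm at most 1 with $v_i\cdot v_j=4c_{ij}$ on every edge. It contains $\mathbb M$, because $4c_{ij}$ is the covariance of $\sigma_i$ and $\sigma_j$.

The *degeneracy* $d$ of the graph is the largest minimum degree of a subgraph. We need two standard estimates.

**Lemma 7.** *Let $G$ be a binary pairwise function with coefficients $W_{ij}$. Then*

*(i) $\sum_{(i,j)\in\mathcal E}|W_{ij}|\le16\sqrt{2d}\,\max|G|$;*

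*(ii) $|\langle G,\mu\rangle|\le5\max|G|$ for every $\mu\in\mathbb S$.*

**Theorem 8.** *On every graph, $\sqrt d/5\le\Gamma(\mathbb C)\le\Gamma(\mathbb L)\le24\sqrt d$. Consequently $\kappa(\mathbb C)$ and $\kappa(\mathbb L)$ are both $\Theta(\sqrt d)$, with universal constants.*

*Proof.* Fix $G$ and $\mu\in\mathbb L$, and let $\lambda$ be optimal in (5). Name the states so that $\lambda_i(0)=0$. For $u\in[0,1]$, let $V_u=\{i:q_i>u\}$. On the subcube where $x_i=0$ outside $V_u$, we have $|G|\le\lambda(\mathbf 1_{V_u})$. Apply Lemma 7(i) on this subcube and integrate over $u$ to get

$$\sum_{(i,j)\in\mathcal E}|W_{ij}|\min(q_i,q_j)\le16\sqrt{2d}\;m(G,\mu).$$

Now $|c_{ij}|\le\min(q_i,q_j)$ and $|\mathbb E_{\bar\mu}G|\le m(G,\mu)$. So (3) gives $\Gamma(\mathbb L)\le1+16\sqrt{2d}\le24\sqrt d$.

For the lower bound, take a subgraph with $v$ vertices and $e\ge vd/2$ edges. Let $G=\sum\varepsilon_{ij}\sigma_i\sigma_j$, summed over these edges, with independent uniform signs $\varepsilon_{ij}$. Since $G$ is even in $\sigma$, $\max|G|$ is a maximum of $2^v$ sums of $e$ independent signs. Its mean is at most $\sqrt{2ev\log2}$, so we may fix signs that achieve this bound.

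Let $\mu$ have uniform singletons, with correlation $\varepsilon_{ij}/3$ on the chosen edges and zero on the others. Each term of (16) is at least $\frac13$, so $\mu\in\mathbb C$. Since $\langle G,\mu\rangle=e/3$,

$$\Gamma(\mathbb C)\ge\frac{e/3}{\sqrt{2ev\log2}}\ge\frac{\sqrt d}{6\sqrt{\log2}}\ge\frac{\sqrt d}5.\qquad∎$$

The polyhedral argument is close to that of Boland et al. (2017), who showed that the worst-case gap of the McCormick relaxation of bilinear functions is $\Theta(\sqrt n)$.

**Theorem 9.** *For a binary model, let $\omega=\max_i\dfrac{\log\min_x\pi_i(x)}{\log\max_x\pi_i(x)}$. On every graph,*

$$2A(H/2)\le B_{\mathbb S}(H)\le\tfrac12A^*(760\,\omega H).$$

*Here $\omega=1$ in zero field, and $\omega$ is bounded when the fields are bounded.*

*Proof.* We have $\log(1/\pi_j(x_j))\le\omega\,\mathbb E_{\mu_j}\log(1/\pi_j)$. So (9) and (11) give $t\max|G|\le\omega(a+D+128I)$. By Lemma 7(ii), inequality (12) holds with $5\omega$ in place of $\Gamma$. The rest of the proof of Theorem 1(b) is unchanged, and the lower bound is Theorem 1(a). ∎

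Remarks: The near agreement of $\mathbb C$ and $\mathbb M$ that Weller et al. (2014) observed on ten variables does not extend to a general guarantee. On complete graphs their distortions differ by a factor of order $\sqrt n$.

## 6 EXAMPLES AND LIMITS

### 6.1 THE CONSTANTS

Take a triangle of $k$-state variables with uniform $\pi$, and penalize each disagreeing edge by $b\to\infty$. We may ignore centering here, since it shifts both sides of each comparison equally. Then $A\to-2\log k$. At any $\mu$ supported on agreeing pairs we have $S_B=0$, so $B_{\mathbb P}\to-3\log k$ for every relaxation.

Hence an inequality $tA(H/t)\le B_{\mathbb P}(H)$ valid for all models requires $t\ge\frac32$, even when $k=2$. Disjoint triangles give $Z/Z_{\mathbb P}\to k^{n/3}$.

### 6.2 MEAN FIELD AND TRW

Bounded distortion distinguishes the Bethe entropy from its usual competitors. For one weak edge in zero field, the mean field value is 0, while $A(H/t)>0$ for all $t$.

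For TRW, take the complete graph with uniform $\pi$ and $H=\epsilon\sum_{i<j}\sigma_i\sigma_j$, and let $\epsilon\to0$. Then $A^*(tH)\sim\frac12t^2\epsilon^2\binom n2$. The point with uniform singletons and all correlations equal to $\epsilon n/2$ lies in $\mathbb M$ for small $\epsilon$. Edge appearance probabilities sum to $n-1$, so the TRW objective at this point is asymptotic to $\frac n4\epsilon^2\binom n2$. Thus TRW has distortion at least $\sqrt{n/2}$, even over $\mathbb M$.

### 6.3 THE SIGN REVERSAL IS NEEDED

**Proposition 10.** *For every integer $k\ge1$, there is a binary model in zero field with $B_{\mathbb M}(H)>A(kH/2)$.*

*Proof.* Take the complete multipartite graph with $r=8k^2$ parts of size $k$. Let $M_l$ be the sum of the spins in part $l$, and set

$$H=-\frac1{k^2}\sum_{(i,j)\in\mathcal E}\sigma_i\sigma_j=\frac1{2k^2}\Big[\sum_lM_l^2-\Big(\sum_lM_l\Big)^2\Big].$$

For a standard Gaussian $\gamma$ and $0\le s<1/k$,

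$$\mathbb E_\pi e^{sM_l^2/2}=\mathbb E\cosh^k(\sqrt s\,\gamma)\le(1-sk)^{-1/2}.$$

Dropping the negative term of $H$ and taking $s=1/(2k)$ gives $A(kH/2)\le\frac r2\log2$.

Now set all spins to $+1$ in a uniformly chosen half of the parts, and to $-1$ elsewhere. Then $H=r/2$ and $D=0$. Each edge has correlation $-1/(r-1)$, so $I_{ij}\le(r-1)^{-2}$ and $I\le k^2=r/8$. Hence $B_{\mathbb M}(H)\ge\frac38r>\frac r2\log2$. ∎

The error here comes from strong dependence between non-adjacent variables, which the Bethe entropy does not see.

### 6.4 THE UPPER BOUND FAILS FOR UNBOUNDED ALPHABETS

**Proposition 11.** *Suppose $B_{\mathbb M}(H)\le A^*(tH)$ for all models on the complete graph with $n\ge4$ vertices, over all finite alphabets. Then $t\ge\sqrt n/2-2$.*

*Proof.* Fix $n$ and let $N\to\infty$ through primes. Behrend's construction (see Alon, 2002) gives a set $\mathcal B\subseteq\{1,\dots,\lfloor N/3\rfloor\}$ of size $N^{1-o(1)}$ in which $z_1+z_2+z_3=3z_4$ forces $z_1=z_2=z_3=z_4$.

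For each 4-cycle $(i,j,k,l)$, give each of its four variables a new coordinate in $\mathbb Z_N$. Attach to its four edges the constraints

$$y_j-y_i\in\mathcal B,\qquad y_k-y_j\in\mathcal B,\qquad y_l-y_k\in\mathcal B,\qquad y_l-y_i\in\{3z:z\in\mathcal B\}.$$

The common solutions are exactly $(y,y+z,y+2z,y+3z)$ with $y\in\mathbb Z_N$ and $z\in\mathcal B$.

Let $\pi$ be uniform, and let $G$ count the edges all of whose constraints hold. With $\pi$-probability $1-O(1/N)$, these edges contain no 4-cycle. In that case $G\le n^{3/2}$ (Kővári et al., 1954).

Let $\mu\in\mathbb M$ come from independent uniform solutions for all the 4-cycles. Then $\langle G,\mu\rangle=\binom n2$, $D(\mu)=0$ and $I(\mu)=O(\log(N/|\mathcal B|))=o(\log N)$. Choose $b\to\infty$ with $I(\mu)=o(b)$ and $b=o(\log N)$, and put $H=b(G-\mathbb E_\pi G)$. Then

$$B_{\mathbb M}(H)\ge b\Big[\tbinom n2-n^{3/2}-o(1)\Big],\qquad A^*(tH)\le b\,\big[tn^{3/2}+o(1)\big].$$

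Comparing the two gives the claim. ∎

## 7 CONCLUSIONS

The two ingredients of the Bethe approximation fail in different ways. Underestimation is bounded by a factor of 2 in the couplings, for every pairwise model and every relaxation. This also limits the harm that tightening can do to an attractive model. For binary models, and up to the sign of the couplings, the entropy causes only bounded overestimation. Any further distortion comes from the relaxation, and its worst case is given by the integrality gap. For large, dense, frustrated models, this favors semidefinite constraints over cycle constraints.

These results concern the value of the global Bethe optimum. They give no efficient method for finding it, and no guarantee for individual marginals. We have not determined the best constants. The factor in Theorem 1(a) lies in $[\frac32,2]$, the exponent in Theorem 4 lies in $[\frac13,\frac8{21}]$, and we made no effort to optimize 152. We also do not know whether the sign reversal can be dropped on complete graphs, where the mechanism of Proposition 10 is unavailable.

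## References

N. Alon. Testing subgraphs in large graphs. *Random Structures & Algorithms*, 21:359–370, 2002.

N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35(4):787–803, 2006.

V. Anantharam, A. Gohari, S. Kamath, and C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133, 2013.

N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. In *STOC*, 2022.

N. Anari and A. Rezaei. A tight analysis of Bethe approximation for permanent. In *FOCS*, 2019.

T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 56, 2020.

N. Boland, S. Dey, T. Kalinowski, M. Molinaro, and F. Rigterink. Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. *Mathematical Programming*, 162, 2017.

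R. Cosson and D. Shah. Quantifying variational approximation for the log-partition function. In *COLT*, 2021.

A. Dembo and A. Montanari. Ising models on locally tree-like graphs. *Annals of Applied Probability*, 20(2):565–592, 2010.

D. Dong and V. Jain. Optimal girth-dependent bounds for the Bethe approximation of the permanent. arXiv:2609.02017, 2026.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

V. Jain, F. Koehler, and A. Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In *STOC*, 2019.

T. Kővári, V. Sós, and P. Turán. On a problem of K. Zarankiewicz. *Colloquium Mathematicum*, 3:50–57, 1954.

R. Latała. Tail and moment estimates for some types of chaos. *Studia Mathematica*, 135:39–53, 1999.

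Y. Li and A. Risteski. Approximate maximum entropy principles via Goemans-Williamson with applications to provable variational methods. In *NIPS*, 2016.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4), 2008.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

N. Ruozzi. The Bethe partition function of log-supermodular graphical models. In *NIPS*, 2012.

D. Sontag and T. Jaakkola. New outer bounds on the marginal polytope. In *NIPS*, 2007.

S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208, 1976.

M. Wainwright, T. Jaakkola, and A. Willsky. A new class of upper bounds on the log partition function. *IEEE Transactions on Information Theory*, 51(7):2313–2335, 2005.

A. Weller and T. Jebara. Clamping variables and approximate inference. In *NIPS*, 2014.

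A. Weller, K. Tang, D. Sontag, and T. Jebara. Understanding the Bethe approximation: when and how can it go wrong? In *UAI*, 2014.

J. Yedidia, W. Freeman, and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51(7):2282–2312, 2005.

Z. Zhang and R. Yeung. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 44(4):1440–1452, 1998.

## APPENDIX: TECHNICAL PROOFS

### A.1 PROOF OF LEMMA 5

(i) Put $s=q^{-1/2}\ge\sqrt2$. The entropy is at most $q(2\log s+1)$, so it suffices to show $2\log s+1\le32\psi(s)$. At $s=\sqrt2$, the left side is below $1.70$ and the right side is above $1.71$. The derivatives are $2/s$ and $32(s-1)/s^2$, and the second is larger for $s>16/15$.

(ii) With $z=(1-qy)/(1-q)$, we have $\mathrm{kl}(qy\|q)=q\phi(y)+(1-q)\phi(z)$. We use the standard bounds

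$$\frac{3(y-1)^2}{2(y+2)}\le\phi(y)\le(y-1)^2\qquad(y\ge0).$$

Since $q(y+2)\le2$ and $1-q\ge\frac12$,

$$(1-q)\phi(z)\le\frac{q^2(y-1)^2}{1-q}\le\frac{2q(y+2)}{3(1-q)}\,q\phi(y)\le\frac83\,q\phi(y).\qquad∎$$

### A.2 PROOF OF LEMMA 6

Suppose there are $N$ variables. Let $\ell_i=Q_i/P_i$ and $r_i=\max\ell_i\le R$, and order the variables so that $r_1\ge\dots\ge r_N$. Put $L_0=1$ and $L_k=\prod_{i\le k}\ell_i(X_i)$. Let $\tau$ be the least $k<N$ with $L_kr_{k+1}>R$, or $\tau=N$ if there is none. This is a stopping time, and $L_\tau\le R$.

Define $\tilde Q$ by drawing the variables in order, taking $X_i$ from $Q_i$ if $\tau\ge i$ and from $P_i$ otherwise. Its density with respect to $P$ is $L_\tau$, so $\tilde Q\le RP$. Its marginals have the stated form, with $\alpha_i=\tilde Q(\tau\ge i)=Q(\tau\ge i)$. The chain rule gives $\mathrm{KL}(\tilde Q\|P)=\sum_i\alpha_i\mathrm{KL}(Q_i\|P_i)$.

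It remains to bound $Q(\tau<i)$. Suppose $\tau<i$ and $L_\tau\le\sqrt R$. Then $r_{\tau+1}>\sqrt R$. Also $L_\tau>R/r_{\tau+1}\ge1$, so $\ell_l(X_l)>1$ for some $l\le\tau$. A likelihood ratio on two points exceeds 1 at no more than one of them. Hence $\ell_l(X_l)=r_l\ge r_{\tau+1}>\sqrt R$. So $\{\tau<i\}$ is covered by the events

$$E_0=\Big\{\max_{k<i}L_k>\sqrt R\Big\},\qquad E_l=\{\ell_l(X_l)>\sqrt R\}\quad(1\le l<i).$$

Each of these satisfies $Q(E)\ge\sqrt R\,P(E)$. For $E_0$, split according to the first $k$ with $L_k>\sqrt R$. For any nonempty event with this property,

$$\mathrm{kl}\big(Q(E)\|P(E)\big)\ge Q(E)\log\frac{Q(E)}{P(E)}-Q(E)+P(E)\ge Q(E)\,\psi(\sqrt R).$$

By data processing, the left side is at most $\sum_{l<i}\mathrm{KL}(Q_l\|P_l)$ for $E_0$, and at most $\mathrm{KL}(Q_l\|P_l)$ for $E_l$. A union bound gives

$$1-\alpha_i\le\frac2{\psi(\sqrt R)}\sum_{l<i}\mathrm{KL}(Q_l\|P_l).\qquad∎$$

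### A.3 PROOF OF LEMMA 7

Set $W_{ij}=0$ for non-edges. For $J\subseteq\mathcal V$, the function $\frac14\sum_{i\in J,\,j\notin J}W_{ij}\sigma_i\sigma_j$ is the part of $G$ that is odd both in $\sigma_J$ and in $\sigma_{\mathcal V\setminus J}$. It is a signed average of four values of $G$, so

$$\frac14\Big|\sum_{i\in J,\,j\notin J}W_{ij}\sigma_i\sigma_j\Big|\le\max|G|\qquad\text{for all }\sigma.\tag{17}$$

(i) By repeatedly deleting a vertex of minimum degree, direct the edges so that every in-degree is at most $d$. In (17), maximize over the spins outside $J$ and then average over those in $J$. Khinchin's inequality states that $\mathbb E|\sum_iw_i\sigma_i|\ge\|w\|_2/\sqrt2$ (Szarek, 1976). Together with Cauchy–Schwarz, it gives

$$\max|G|\ge\frac1{4\sqrt2}\sum_{j\notin J}\Big(\sum_{i\in J}W_{ij}^2\Big)^{1/2}\ge\frac1{4\sqrt{2d}}\sum_{\substack{i\to j\\ i\in J,\ j\notin J}}|W_{ij}|.$$

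For uniformly random $J$, each edge appears on the right with probability $\frac14$. Averaging proves (i).

(ii) Grothendieck's inequality states that replacing the signs in a real bilinear form by vectors of norm at most 1 increases its maximum by a factor less than 2 (see Alon and Naor, 2006). So (17) gives $|\sum_{i\in J,\,j\notin J}W_{ij}c_{ij}|\le2\max|G|$. Each edge crosses a uniformly random cut with probability $\frac12$, hence $|\sum_{(i,j)\in\mathcal E}W_{ij}c_{ij}|\le4\max|G|$. Now apply (3). ∎
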